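\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,natbib,geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\gmax}{\gamma_{\mathrm{max}}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\err}{\mathcal{E}_n}
\newcommand{\errb}{\mathcal{E}_n^{\mathrm{bias}}}
\newcommand{\errv}{\mathcal{E}_n^{\mathrm{var}}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Diag}{Diag}

\title{Averaged Least-Mean-Square up to the Stability Threshold:\\ Two-Sided Bounds at Every Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study averaged stochastic gradient descent with a constant step-size $\gamma$ for least-squares regression. D\'efossez and Bach described its error as the number $n$ of iterations tends to infinity, for $\gamma$ below a stability threshold $\gmax$. We give a version of their formula that bounds the error for every $n\geq2$ and every $\gamma\leq\gmax$, with no dependence on strong convexity. We show that: (a) for the classical step-sizes $\gamma\leq1/R^2$, the formula is also a lower bound, up to a universal constant and for every distribution of inputs and outputs, whereas earlier matching bounds required Gaussian-like fourth moments and a well-specified model; (b) up to and including $\gmax$, the worst-case error has an explicit expression in the spectrum of the covariance matrix, and already at $\gmax/2$ the rate $d/n$ in dimension $d$ degrades to exactly $\sqrt{d/n}$; (c) at a finite horizon, a sampling density that is optimal up to a constant is given by a convex problem.
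\end{abstract}

\section{Introduction}

Stochastic gradient descent (SGD) with a constant step-size and averaging is a standard way of fitting a linear model in one pass. Its error has a \emph{bias} part, due to the starting point, and a \emph{variance} part, due to the noise. Two kinds of sharp descriptions of these parts are available.

The first is asymptotic. \citet{db} showed that, for any step-size $\gamma$ below an explicit threshold $\gmax$, the two parts are equivalent to explicit multiples of $1/(\gamma^2n^2)$ and $1/n$. This holds for any distribution with fourth moments. However, the remainders decay on a time scale of at least $1/(\gamma\mu)$, where $\mu$ is the strong convexity constant, and in high dimension this often exceeds the sample size.

The second holds at finite horizons. \citet{zou} proved upper and lower bounds that do not involve $\mu$. They match when the fourth moments of the inputs are comparable, from above and from below, to Gaussian ones, and the noise is independent of the inputs. They also require a smaller step-size.

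In this paper, we obtain a description that is valid for general distributions and at finite horizons, and we determine the price of large step-sizes. Our contributions are as follows.

\begin{itemize}
\item[--] In Section~\ref{sec:bv}, a single matrix is shown to control the bias, the variance and the total error for all $n\geq2$ and $\gamma\leq\gmax$ (Theorem~\ref{thm:main}). For the classical step-sizes the control is two-sided with universal constants, without any condition on the kurtosis or on the dependence between noise and inputs. For larger step-sizes the lower bound carries one explicit factor, which cannot be removed. The constants of \citet{db} are recovered as $n\to\infty$.
\item[--] In Section~\ref{sec:large}, we find the worst-case error up to universal constants, for each covariance matrix and each ratio $\gamma/\gmax\in(0,1]$ (Theorem~\ref{thm:worst}). In Section~\ref{sec:compare}, we compute the worst asymptotic variance exactly (Theorem~\ref{thm:exact}). This separates stable from statistically efficient step-sizes under independent noise, a point left open by \citet{jain}.
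\item[--] In Section~\ref{sec:sampling}, we apply these results to non-uniform sampling, treating bias and variance together and without letting $\gamma\to0$ or $n\to\infty$.
\end{itemize}

\subsection{Problem setup}

Let $(X,Y)$ be a random pair in $\R^d\times\R$ with $\E\|X\|^4<\infty$ and $\E Y^2<\infty$. The matrix $H=\E[XX^T]$ has eigenvalues $h_1\geq\dots\geq h_d$. We take $h_d>0$, which amounts to working in the range of $H$. Let $w^*$ minimize $f(w)=\E(X^Tw-Y)^2$ and let $\eps=Y-X^Tw^*$, so that $\E[\eps X]=0$. Our only assumption on the noise is that $\Sigma=\E[\eps^2XX^T]$ is finite. We write $\|u\|_A^2=u^TAu$, and $R^2$ is the smallest number such that
\[
\E[\|X\|^2XX^T]\preceq R^2H .
\]

\textbf{The algorithm.} Given $w_0$ and independent copies $(X_i,Y_i)$ of $(X,Y)$, the iterates are $w_i=w_{i-1}-\gamma X_i(X_i^Tw_{i-1}-Y_i)$. In terms of $\eta_i=w_i-w^*$, the recursion and its average are
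\[
\eta_i=(I-\gamma X_iX_i^T)\eta_{i-1}+\gamma\eps_iX_i,\qquad \bar\eta_n=\frac1n\sum_{i=0}^{n-1}\eta_i .
\]
The generalization error is $\err=\E f(w^*+\bar\eta_n)-f(w^*)=\E\|\bar\eta_n\|_H^2$. The bias term $\errb$ is its value when all $\eps_i$ are set to zero. The variance term $\errv$ is its value when $\eta_0=0$. By linearity and Minkowski's inequality,
\begin{equation}\label{eq:mink}
\big|\err^{1/2}-(\errv)^{1/2}\big|\leq(\errb)^{1/2}.
\end{equation}
Thus $\err\leq2\errb+2\errv$. No reverse inequality follows, because the two parts may cancel when $\eps$ depends on $X$.

\subsection{Related work}

\textbf{Asymptotic analysis and stability.} The asymptotic optimality of averaging goes back to \citet{polyak}. The operator formalism and the threshold $\gmax$ used here come from \citet{db}. That $\gmax$ is the exact limit of mean-square stability of the iterates follows from \citet{ma} and \citet{mulayoff}.

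\textbf{Finite-horizon upper bounds.} \citet{bm} proved the rate $O(\|\eta_0\|^2/(\gamma n)+\sigma^2d/n)$ when $\Sigma\preceq\sigma^2H$ and $\gamma\leq1/(4R^2)$. Dimension-free refinements, and the analogy with ridge regression at level $1/(\gamma n)$, appear in \citet{dieuleveut16} and \citet{dieuleveut17}. \citet{jain} treated misspecified models, with step-sizes below $2/R^2$. They remarked that they knew of no separation between this value and $\gmax$ under independent noise. Recent results on a regularized variant \citep{kahale} and on the last iterate \citep{dd} also assume $\gamma\leq1/R^2$. Theorem~\ref{thm:worst} shows that stability alone does not suffice for the rate of \citet{bm}.

\textbf{Matching lower bounds.} The closest results to Theorem~\ref{thm:main} are those of \citet{zou}, recently sharpened for tail averaging by \citet{zhao}. Both assume that, for all $A\succeq0$,
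\begin{equation}\label{eq:zou}
HAH+\beta\Tr(HA)H\preceq\E[(X^TAX)XX^T]\preceq\alpha\Tr(HA)H,
\end{equation}
and their lower bounds assume independent noise. The gap between their upper and lower bounds depends on $\alpha$ and $\beta$. Simple designs escape this framework: if $X$ is a random vector of the canonical basis and $d\geq2$, then $\beta=0$ and $\alpha\geq1/h_d$, while $R^2=1$. Renewal equations and generating functions have been used to compute the risk in models whose dynamics are determined by the spectrum of $H$ \citep{paquette,velikanov}. Our formula is a generating function of the general dynamics, evaluated at a single point.

\textbf{Non-uniform sampling.} Sampling proportionally to $\|X\|^2$, possibly mixed with uniform sampling, was analyzed by \citet{needell}. Ridge leverage scores were used by \citet{alaoui} for kernel regression. \citet{db} optimized the two asymptotic terms separately, in the limit of small step-sizes.

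\section{Linear algebra prerequisites}

We equip the space of symmetric $d\times d$ matrices with $\ip{A,B}=\Tr(AB)$, and consider the following self-adjoint operators on it:
\begin{align*}
\cL A&=HA+AH, & MA&=\E[(X^TAX)XX^T],\\
T&=\cL-\gamma M, & NA&=MA-HAH=\E[(XX^T-H)A(XX^T-H)],\\
\Phi_0A&=(I-\gamma H)A(I-\gamma H), & \Phi A&=\E[(I-\gamma XX^T)A(I-\gamma XX^T)].
\end{align*}
They satisfy $\Phi=I-\gamma T=\Phi_0+\gamma^2N$. A scalar added to a matrix or an operator stands for that multiple of the identity.

Two notions of positivity are needed. An operator is \emph{monotone} if it preserves the order $\preceq$ between matrices; $M$, $N$, $\Phi_0$ and $\Phi$ are monotone. We write $\leq$ for the order between operators seen as quadratic forms.

The threshold $\gmax$ is the largest $\gamma$ such that $\gamma M\leq\cL$. The inequality $(x^TAx)^2\leq\|x\|^2x^TA^2x$ on one side, and the choice $A=I$ on the other, give the known bounds
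\begin{equation}\label{eq:gmax}
2/R^2\leq\gmax\leq2/\Tr H .
\end{equation}

\begin{lemma}\label{lem:res}
Let $\gamma\leq\gmax$, $\lambda>0$ and $q=1/(1+\gamma\lambda)$. The eigenvalues of $\Phi$ lie in $[-1,1]$, and the operators $(\cL+\lambda)^{-1}$ and
\[
(T+\lambda)^{-1}=\gamma\sum_{t\geq0}q^{t+1}\Phi^t
\]
are monotone. If $\gamma<\gmax$, the eigenvalues lie in $(-1,1)$ and one may also take $\lambda=0$.
\end{lemma}

All proofs are given in the Appendix.

\section{Main results}

For $\gamma<\gmax$, let $S_\infty=T^{-1}(2I-\gamma H)$. Taking the trace against $H$ in Theorems~1 and~2 of \citet{db} gives, as $n\to\infty$,
\begin{equation}\label{eq:db}
\errb\sim\frac{\eta_0^TS_\infty\eta_0}{\gamma^2n^2},\qquad \errv\sim\frac{\Tr(S_\infty\Sigma)}{n}.
\end{equation}
We replace $S_\infty$ by a matrix adapted to the horizon. Our statements concern the generalization error, not the whole covariance matrix of $\bar\eta_n$. Numerical constants have not been optimized.

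\subsection{A finite-horizon formula}

For $n\geq2$ and $0<\gamma\leq\gmax$, define
\[
\lambda=\frac1{\gamma n},\qquad P=H(H+\lambda)^{-1},\qquad G=H(H+\lambda)^{-2},\qquad d_n=\Tr(P^2),
\]
and
\begin{equation}\label{eq:S}
S_n=(T+\lambda)^{-1}W,\qquad\text{where } W=(2H-\gamma H^2+\lambda)G .
\end{equation}
Like $S_\infty$, the matrix $S_n$ solves one linear system. We denote by $\omega_n$ the smallest number such that
\begin{equation}\label{eq:omega}
\frac1n\,\E[(X^TS_nX)XX^T]\preceq\omega_nH .
\end{equation}
It enters the lower bounds only, and it is bounded in the usual situations.

\begin{lemma}\label{lem:omega}
Let $\theta=\gamma/\gmax\leq1$.
\begin{itemize}
\item[(i)] For any distribution, if $\gamma\leq2/R^2$ then $\omega_n\leq4$.
\item[(ii)] If $X$ is a centered Gaussian vector, then $\omega_n\leq12$ and $\gamma h_1\leq2/3$.
\item[(iii)] If $\theta<1$ and $\E(u^TX)^4\leq\alpha(u^THu)^2$ for all $u$, then $\omega_n\leq2\alpha\theta/(1-\theta)$.
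\end{itemize}
\end{lemma}

\subsection{Bias and variance terms}\label{sec:bv}

\begin{thm}[Error at every horizon]\label{thm:main}
Let $n\geq2$ and $0<\gamma\leq\gmax$. Set
\[
b_n=\frac{\eta_0^TS_n\eta_0}{\gamma^2n^2},\qquad v_n=\frac{\Tr(S_n\Sigma)}{n},\qquad \kappa=6+2\omega_n .
\]
\begin{itemize}
\item[(a)] We have $\errb\leq17\,b_n$, $\ \errv\leq17\,v_n$ and $\err\leq34\,(b_n+v_n)$.
\item[(b)] If $\gamma h_1\leq1$, then
\[
\errb\geq\frac{b_n}{\kappa},\qquad \errv\geq\frac{v_n}{4\kappa},\qquad \err\geq\frac{b_n+v_n}{152\,\kappa}.
\]
\item[(c)] If $\gamma<\gmax$ and $n\to\infty$, then $S_n\to S_\infty$ and $\omega_n=O(1/n)$. Each of the ratios $\errb/b_n$, $\errv/v_n$ and $\err/(b_n+v_n)$ tends to $1$, provided its denominator is nonzero.
\end{itemize}
\end{thm}

By \eqref{eq:gmax}, the condition $\gamma h_1\leq1$ is automatic if $\gamma\leq\gmax/2$ or if $\Tr H\geq2h_1$. In particular, for \emph{every} distribution, every $\gamma\leq1/R^2$ and every $n\geq2$,
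\[
\err\asymp\frac{\eta_0^TS_n\eta_0}{\gamma^2n^2}+\frac{\Tr(S_n\Sigma)}{n}\asymp\errb+\errv,
\]
where $\asymp$ denotes equality up to universal constant factors. The second relation says that misspecification cannot make bias and variance cancel at these step-sizes.

For centered Gaussian inputs and arbitrary outputs, the same holds on the whole interval $(0,\gmax]$. Solving \eqref{eq:S} then gives, with $C=(2H-2\gamma H^2+\lambda)^{-1}$,
\[
S_n=CW+\frac{\gamma\Tr(HCW)}{1-\gamma\Tr(H^2C)}\,HC .
\]

Neither $S_n$ nor $\omega_n$ depends on $\eta_0$. By conditioning on $\eta_s$, the bounds on $\err$ therefore apply to the tail average of $\eta_s,\dots,\eta_{s+n-1}$, with $\E[\eta_s^TS_n\eta_s]$ in place of $\eta_0^TS_n\eta_0$.

The restrictions in (b) cannot simply be dropped. If $X=\pm1$, $\eps=0$ and $\gamma=2$, then $\err=0$ for even $n$, so a condition on $\gamma h_1$ is needed. Moreover, for each $n$, the Appendix gives problems with $d=2$ and $\gamma=\gmax/2$ for which $(b_n+v_n)/\err$ is arbitrarily large and of order $\omega_n$.

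\subsection{Large step-sizes}\label{sec:large}

We now ask what stability alone guarantees. Fix $H$, $\gamma>0$, $\theta\in(0,1]$ and $r,\sigma\geq0$. Let $\mathcal P$ be the class of problems, each given by a distribution and a starting point, such that
\[
\E[XX^T]=H,\qquad\gamma\leq\theta\gmax,\qquad\|\eta_0\|\leq r,\qquad\Sigma\preceq\sigma^2H .
\]
By \eqref{eq:gmax}, this class is empty unless $\gamma\Tr H\leq2\theta$. Let $h=(h_i)_i$ and, for $a\in\R^d$, define
\[
p_i=\frac{h_i}{h_i+\lambda},\qquad\varphi_i=\frac{\theta h_i}{(h_i+\lambda)((1-\theta)h_i+\lambda)},\qquad|a|_\varphi=\Big(\sum_i\varphi_ia_i^2\Big)^{1/2}.
\]

\begin{thm}[Worst case for each spectrum]\label{thm:worst}
Let $n\geq2$ and
\[
U_n=\frac{r^2}{\gamma^2n^2}\max_i\Big(\frac{h_i}{(h_i+\lambda)^2}+\sqrt{\varphi_i}\,|p|_\varphi\Big)+\frac{\sigma^2}{n}\Big(d_n+|p|_\varphi|h|_\varphi\Big).
\]
Every problem in $\mathcal P$ satisfies $\err\leq204\,U_n$. Conversely, if $\gamma\Tr H\leq\theta/2$ and $n\geq4$, some problem in $\mathcal P$, with finitely supported inputs and independent noise, satisfies $\err\geq2^{-18}U_n$.
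\end{thm}

The constants are uniform in $\theta$, so the critical step-size $\gamma=\gmax$ is covered. Maximizing over $H$ gives simple rates.

\begin{cor}\label{cor:rate}
For $n\geq2$, every problem in $\mathcal P$ satisfies $d_n\leq\min(d,n/2)$ and
\[
\err\leq204\bigg[\frac{r^2\,(1+\theta\sqrt{d_n})}{\gamma n}+\sigma^2\bigg(\frac{d_n}{n}+\sqrt{\frac{2\theta^3}{1-\theta}\,\frac{d_n}{n}}\bigg)\bigg],
\]
where $\theta=1$ is allowed if $\sigma=0$. For $n\geq4$ and $2\leq d\leq n$, the supremum over all $H$ and all problems in $\mathcal P$ with $\theta=1/2$ is
\[
\sup\err\asymp\frac{r^2\sqrt d}{\gamma n}+\sigma^2\sqrt{\frac dn}.
\]
\end{cor}

Compared with the bound of \citet{bm}, the bias loses a factor $\sqrt d$, and the ratio $d/n$ in the variance is replaced by its square root. Without noise, the dimension-free rate under stability alone is exactly $r^2/(\gamma\sqrt n)$. In the worst-case examples, rare large inputs carry error between directions of high curvature and directions whose curvature is of order $1/(\gamma n)$. In the latter, $n$ iterations are too few to average it out.

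\subsection{Comparing both step-sizes}\label{sec:compare}

The loss persists as $n\to\infty$, where it can be computed exactly.

\begin{thm}[Worst asymptotic variance]\label{thm:exact}
Fix $H$ and $\theta\in(0,1)$. Let the noise be centered, independent of $X$ and of variance $\sigma^2$, and run the algorithm with $\gamma=\theta\gmax$. The supremum over all distributions of $X$ with $\E[XX^T]=H$ is
\[
\sup\ \lim_{n\to\infty}n\,\err=\sigma^2\Big[d+\frac{\theta}{2(1-\theta)}\Big(d+\sqrt{\Tr H\,\Tr H^{-1}}\Big)\Big].
\]
\end{thm}

With the step-size $\gamma=2\theta/R^2$ instead, we have $TI\succeq2(1-\theta)H$, and the limit is at most $\sigma^2d/(1-\theta)$ \citep[see also][]{jain}. A fixed fraction of $2/R^2$ is thus always efficient up to a constant. A fixed fraction of $\gmax$ can lose the square root of the condition number, already in a well-specified model of dimension two.

\section{Optimal sampling}\label{sec:sampling}

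\subsection{A convex criterion}

Let $\nu=\nu(X,Y)>0$ satisfy $\E\nu=1$. As in \citet{db}, we draw the data with density $\nu$ relative to their original distribution, and divide $X$ and $Y$ by $\sqrt\nu$. This preserves $f$ and $H$, while $M$ and $\Sigma$ become
\[
M_\nu A=\E[\nu^{-1}(X^TAX)XX^T],\qquad\Sigma_\nu=\E[\nu^{-1}\eps^2XX^T].
\]
Fix $n\geq2$ and $\gamma\leq1/h_1$. Let $\mathcal D$ be the set of densities such that $\gamma M_\nu I\preceq2H$ and $\Sigma_\nu$ is finite, and let $Q(\nu)$ be the corresponding value of $b_n+v_n$.

\begin{prop}\label{prop:convex}
The set $\mathcal D$ and the function $Q$ are convex, and $\err\asymp Q(\nu)$ for all $\nu\in\mathcal D$.
\end{prop}

Minimizing $Q$ therefore gives the best error over $\mathcal D$, up to a universal factor. This criterion depends on $\eta_0$ and $\eps$, which are unknown in practice.

\subsection{An explicit density}

The next density depends on the data distribution only through $H$, and $X$ need not have fourth moments.

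\begin{prop}\label{prop:explicit}
Let $\E\|X\|^2<\infty$, $\Sigma\preceq\sigma^2H$, $\gamma\leq1/(3\Tr H)$ and $n\geq2$. With
$\nu=\frac13\big(1+\|X\|^2/\Tr H+X^TGX/d_n\big)$, we have
\[
\err\leq34\Big[\lambda^2\|\eta_0\|_G^2+\frac{d_n}{n}\big(6\lambda\|\eta_0\|_P^2+12\sigma^2\big)\Big].
\]
\end{prop}

Up to numerical factors, this is the upper bound of \citet{zou} with $\alpha$ in \eqref{eq:zou} replaced by a universal constant. After resampling, every distribution thus has the guarantee known for Gaussian inputs.

\section{Conclusion}

The asymptotic formula of \citet{db}, once regularized at level $1/(\gamma n)$, describes the error of averaged least-mean-squares at every horizon. This gives matching bounds for arbitrary distributions at the classical step-sizes, and the worst-case rates at larger stable step-sizes.

All our statements are in expectation, and the worst-case examples rely on rare inputs. It would be useful to know the corresponding rates for quantiles of the error, and whether similar formulas hold with momentum or varying step-sizes.

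\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

We first prove the two lemmas. We then derive exact expressions for the error, and use them to prove the theorems and propositions. We work in an eigenbasis $(e_i)$ of $H$ and write $S=S_n$, $\omega=\omega_n$. For $\lambda=1/(\gamma n)$ we have $q=n/(n+1)$, so that $\sum_{k\geq1}q^k=n$ and $q^n\geq\exp(-1)$.

\subsection*{Proof of the lemmas}

\subsubsection*{Proof of Lemma~\ref{lem:res}}

Split a symmetric matrix into its positive and negative parts, $A=A_+-A_-$, and let $|A|=A_++A_-$. As $\Phi$ is monotone, the four numbers $\ip{A_\pm,\Phi A_\pm}$ are nonnegative. Hence
\[
|\ip{A,\Phi A}|\leq\ip{|A|,\Phi|A|}=\ip{A,A}-\gamma\ip{|A|,T|A|}\leq\ip{A,A}.
\]
The last inequality is strict if $\gamma<\gmax$ and $A\neq0$. Since $T+\lambda=(I-q\Phi)/(\gamma q)$, the series follows, and each of its terms is monotone. Finally, $(\cL+\lambda)^{-1}A=\int_0^\infty \exp(-\lambda t)\exp(-tH)A\exp(-tH)\,dt$, which is monotone in $A$. \qed

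\subsubsection*{Some identities}

Since $\gamma h_1\leq2$, we have
\begin{equation}\label{eq:W}
0\preceq W\preceq2P,\qquad P\preceq I,\qquad P\preceq H/\lambda .
\end{equation}
Let $T_0=(I-\Phi_0)/\gamma=T+\gamma N$. Then $(T_0+\lambda)G=W=(T+\lambda)S$. It follows that $(T+\lambda)(S-G)=\gamma NG$ and $(T_0+\lambda)(S-G)=\gamma NS$. Expanding both inverses,
\begin{equation}\label{eq:Sseries}
S=G+\gamma^2\sum_{k\geq1}q^k\Phi^{k-1}NG=G+\gamma^2\sum_{k\geq1}q^k\Phi_0^{k-1}NS .
\end{equation}
In particular $S\succeq G\succ0$.

\subsubsection*{Proof of Lemma~\ref{lem:omega}}

Suppose that some $A\succeq I$ satisfies $TA\succeq0$. Then $(T+\lambda)A\succeq\lambda I\succeq\lambda W/2$, so $S\preceq2A/\lambda$ by Lemma~\ref{lem:res}. Therefore
\[
MS\preceq2n\gamma MA\preceq2n\,\cL A .
\]
If $\gamma R^2\leq2$, we may take $A=I$, which proves (i).

In the Gaussian case, $MA=\Tr(HA)H+2HAH$. Testing $T\geq0$ on $e_1e_1^T$ gives $\gamma h_1\leq2/3$. The matrix $A=(I-\gamma H)^{-1}$ thus satisfies $I\preceq A\preceq3I$, and $TA=(2-\gamma\Tr(HA))H$. The scalar factor is nonnegative because $\ip{A,TA}\geq0$. As $\cL A=2HA\preceq6H$, we obtain (ii).

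In case (iii), the Cauchy--Schwarz inequality gives $\E[(u^TX)^2(z^TX)^2]\leq\alpha\|u\|_H^2\|z\|_H^2$. Diagonalizing $S$, we get $MS\preceq\alpha\Tr(HS)H$. By \eqref{eq:W} and $T\geq(1-\theta)\cL$,
\[
\Tr(HS)\leq\frac2\lambda\ip{H,(T+\lambda)^{-1}H}\leq\frac{2\ip{H,\cL^{-1}H}}{\lambda(1-\theta)}=\frac{n\gamma\Tr H}{1-\theta}\leq\frac{2n\theta}{1-\theta}.
\]
This proves (iii). \qed

\subsection*{Proof of Theorem~\ref{thm:main}}

\subsubsection*{Exact expressions of the error}

Let $\Pi_{k,j}=(I-\gamma X_jX_j^T)\cdots(I-\gamma X_{k+1}X_{k+1}^T)$, with $\Pi_{k,k}=I$. For $m\geq1$, define
\[
Z_m=\gamma^2\,\E\Big[\Big(\sum_{j=0}^{m-1}\Pi_{0,j}\Big)^TH\Big(\sum_{j=0}^{m-1}\Pi_{0,j}\Big)\Big],\qquad F_m=H^{-1}\big(I-(I-\gamma H)^m\big),\qquad G_m=HF_m^2 .
\]
The mean of $\eta_k$ is $u_k=(I-\gamma H)^k\eta_0$. Let
\[
\xi_k=\eps_kX_k-(X_kX_k^T-H)u_{k-1}.
\]
Then $\eta_k-u_k=(I-\gamma X_kX_k^T)(\eta_{k-1}-u_{k-1})+\gamma\xi_k$, so that
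\[
\bar\eta_n=\lambda F_n\eta_0+\frac\gamma n\sum_{k=1}^{n-1}\Big(\sum_{j=k}^{n-1}\Pi_{k,j}\Big)\xi_k .
\]
The vector $\xi_k$ is centered and depends on sample $k$ only. The matrix in front of it, and all later terms of the sum, depend on later samples only. All cross terms therefore vanish, and
\begin{equation}\label{eq:total}
\err=g+\frac1{n^2}\sum_{k=1}^{n-1}\E\|\xi_k\|_{Z_{n-k}}^2,\qquad\text{where } g=\lambda^2\eta_0^TG_n\eta_0 .
\end{equation}
The definition of $Z_n$ and the case $\eta_0=0$ of \eqref{eq:total} give
\begin{equation}\label{eq:bv}
\errb=\lambda^2\eta_0^TZ_n\eta_0,\qquad\errv=\frac1{n^2}\sum_{m=1}^{n-1}\ip{Z_m,\Sigma}.
\end{equation}

We need two formulas for $Z_m$. Consider the noiseless recursion, for which $\E[\eta_t^TA\eta_t]=\eta_0^T(\Phi^tA)\eta_0$. First view it as a perturbation of gradient descent, as in \citet{bm}:
\[
\gamma\sum_{j<m}\eta_j=F_m\eta_0-\gamma\sum_{k=1}^{m-1}F_{m-k}(X_kX_k^T-H)\eta_{k-1}.
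\]
The summands are martingale differences and $\eta_0$ is arbitrary, hence
\begin{equation}\label{eq:Z1}
Z_m=G_m+\gamma^2\sum_{k=1}^{m-1}\Phi^{k-1}NG_{m-k}.
\end{equation}
Next, expand $\|\sum_{j<m}\eta_j\|_H^2$ and use $\E[\eta_j\mid\eta_t]=(I-\gamma H)^{j-t}\eta_t$ for $j\geq t$, as in \citet{db}. Summing over $j$ gives
\begin{equation}\label{eq:Z2}
Z_m=\gamma\sum_{t=0}^{m-1}\Phi^t\big(2I-\gamma H-2(I-\gamma H)^{m-t}\big).
\end{equation}

\subsubsection*{Upper bounds and limits}

Let $1\leq m\leq n$ and $x=\gamma h_i\in(0,2]$. The $i$-th eigenvalue of $G_m$ is that of $G$ multiplied by the square of $(1-(1-x)^m)(1+1/(nx))$. The number $1-(1-x)^m$ lies in $[0,\min(1,nx)]$ if $x\leq1$, and in $[0,x]$ if $x>1$. The product is thus at most $5/2$, and $G_m\preceq\frac{25}4G$. Comparing \eqref{eq:Z1} with the first series in \eqref{eq:Sseries}, term by term, we get
\begin{equation}\label{eq:Zup}
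Z_m\preceq\tfrac{25}{4}\exp(1)\,S\preceq17\,S\qquad(1\leq m\leq n).
\end{equation}
Part (a) follows from \eqref{eq:bv} and \eqref{eq:mink}.

If $\gamma<\gmax$, then $G_m\to H^{-1}$ and the powers of $\Phi$ decay geometrically. By \eqref{eq:Z1},
\[
Z_m\to H^{-1}+\gamma T^{-1}N(H^{-1})=T^{-1}T_0(H^{-1})=S_\infty\succ0 .
\]
Also $S_n\to S_\infty$ by \eqref{eq:S}, so $\omega_n=O(1/n)$. The first two limits in (c) now follow from \eqref{eq:bv}. The third follows from \eqref{eq:mink} if $\Sigma\neq0$, and from $\err=\errb$ if $\Sigma=0$.

\subsubsection*{Lower bounds for the bias and variance terms}

Assume $\gamma h_1\leq1$. For $x\in(0,1]$ and $1\leq j\leq n$, the inequality $(1-x)^j\leq1/(1+jx)$ gives
\begin{equation}\label{eq:scalar}
2-x-2(1-x)^j\geq1-(1-x)^j\geq\frac jn\cdot\frac{nx}{1+nx}.
\end{equation}
Thus \eqref{eq:Z2} implies
\begin{equation}\label{eq:ZP}
Z_m\succeq\frac\gamma n\sum_{t=0}^{m-1}(m-t)\Phi^tP\qquad(1\leq m\leq n).
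\end{equation}
The series defining $S$ involves all powers of $\Phi$, and we must bound it using the first $m$ only. By \eqref{eq:omega} and \eqref{eq:W},
$(\cL+\lambda)S=W+\gamma MS\preceq2P+\omega H/\lambda$.
Applying the monotone operator $(\cL+\lambda)^{-1}$ yields
\[
S\preceq(2H+\lambda)^{-1}(2P+\omega H/\lambda)\preceq(2+\omega)\gamma nP .
\]
We use this to bound the remainder of the series. For every $i\geq0$,
\[
S=\gamma\sum_{t<i}q^{t+1}\Phi^tW+q^i\Phi^iS\preceq2\gamma\sum_{t<i}\Phi^tP+(2+\omega)\gamma n\,\Phi^iP .
\]
Multiply by $m-i$ and sum over $0\leq i<m$. On the right, the coefficient of $\gamma\Phi^tP$ is
\[
(m-t)(m-t-1)+(2+\omega)n(m-t)\leq(3+\omega)n(m-t).
\]
By \eqref{eq:ZP}, we obtain $\frac12m(m+1)S\preceq(3+\omega)n^2Z_m$, that is,
\begin{equation}\label{eq:Zlow}
Z_m\succeq\frac{m(m+1)}{\kappa n^2}\,S\qquad(1\leq m\leq n).
\end{equation}
Since $\sum_{m<n}m(m+1)=(n^3-n)/3\geq n^3/4$, the first two bounds of (b) follow from \eqref{eq:bv}.

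\subsubsection*{Lower bound for the total error}

Let $s_k=\E\|\xi_k\|_S^2$ and $t_k=u_{k-1}^T(NS)u_{k-1}=\E\|(XX^T-H)u_{k-1}\|_S^2$. Since $\E\|\eps X\|_S^2=nv_n$, the definition of $\xi_k$ gives
\begin{equation}\label{eq:tri}
nv_n\leq2s_k+2t_k,\qquad t_k\leq2s_k+2nv_n .
\end{equation}
By \eqref{eq:total} and \eqref{eq:Zlow},
\begin{equation}\label{eq:master}
\kappa(\err-g)\geq\frac1{n^4}\sum_{k=1}^{n-1}(n-k)(n-k+1)s_k .
\end{equation}
By \eqref{eq:scalar} we have $G_n\succeq G$, so $g\geq\lambda^2\eta_0^TG\eta_0=\|(I+n\gamma H)^{-1}\eta_0\|_H^2$. For $x\in(0,1]$ and $k\geq1$,
\[
(1-x)^{k-1}(1+nx)\leq\frac{1+nx}{1+(k-1)x}\leq\max\Big(1,\frac{n+1}k\Big).
\]
Together with $NS\preceq MS\preceq n\omega H$, this gives
\begin{equation}\label{eq:tk}
t_k\leq n\omega\|u_{k-1}\|_H^2\leq n\omega g\,\max\Big(1,\frac{n+1}k\Big)^2 .
\end{equation}

We first bound $v_n$. For $k<n$, \eqref{eq:tri} and \eqref{eq:tk} imply
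\[
s_k\geq\frac{k^2}{(n+1)^2}s_k\geq\frac{k^2\,nv_n}{2(n+1)^2}-n\omega g .
\]
Moreover,
\[
\sum_{k=1}^{n-1}k^2(n-k)(n-k+1)=\frac{(n-1)n(n+1)(n+2)(2n+1)}{60}\geq\frac{n^3(n+1)^2}{36},
\]
where the inequality reduces to $(n-2)(n^2+6n+3)\geq0$. Inserting both in \eqref{eq:master} gives $\kappa(\err-g)\geq v_n/72-\omega g/3$. As $\omega/3\leq\kappa$, we conclude that $v_n\leq72\kappa\err$.

We now bound $b_n$. The second series in \eqref{eq:Sseries} gives $b_n\leq g+n^{-2}\sum_{k\geq1}q^kt_k$. By \eqref{eq:tk}, the indices $k\geq(n+1)/2$ contribute at most $4\omega g$. By \eqref{eq:tri} and \eqref{eq:master}, the indices $k\leq n/2$ contribute at most
\[
\frac2{n^2}\sum_{k\leq n/2}s_k+v_n\leq8\kappa(\err-g)+v_n .
\]
Since $1+4\omega\leq8\kappa$, we get $b_n\leq8\kappa\err+v_n$. Hence $b_n+v_n\leq152\kappa\err$. \qed

\subsection*{Proof of the worst-case results}

\subsubsection*{A family of distributions}

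In this part, a diagonal matrix is identified with the vector of its diagonal entries.

\begin{lemma}\label{lem:law}
Let $0<\tau<\theta\leq1$ and $\gamma\Tr H\leq\tau$. Let $z\in\R_+^d$ satisfy $\sum_iz_i^2/h_i=2(\theta-\tau)$. There is a finitely supported $X$ with $\E[XX^T]=H$ and $\gamma=\theta\gmax$, such that $M$ preserves diagonal matrices and acts on them as
\[
\gamma M=2\tau\Diag(h)+zz^T .
\]
\end{lemma}

\begin{proof}
Choose $\pi_0\in(0,1/2]$ so small that $h_i'=h_i-z_i\sqrt{\pi_0/\gamma}\geq h_i/2$ for all $i$. Let $\pi_i=\gamma h_i'^2/(2\tau h_i)$, so that $\sum_{i\geq1}\pi_i\leq1/2$. With independent uniform signs $\zeta_i$, let
\[
X=\begin{cases}(\gamma\pi_0)^{-1/4}\sum_i\zeta_i\sqrt{z_i}\,e_i&\text{on an event $\Omega$ of probability $\pi_0$},\\ \zeta_i\sqrt{h_i'/\pi_i}\,e_i&\text{with probability $\pi_i$, for $1\leq i\leq d$},\\0&\text{otherwise.}\end{cases}
\]
Moments in which some coordinate $X^{(i)}$ has an odd power vanish. The remaining ones of order two and four are
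\[
\E[(X^{(i)})^2]=h_i,\qquad\gamma\,\E[(X^{(i)})^2(X^{(j)})^2]=z_iz_j+2\tau h_i1_{i=j}.
\]
This gives the action on diagonal matrices. By Cauchy--Schwarz, $2\tau\sum_ih_ia_i^2+(z^Ta)^2\leq2\theta\sum_ih_ia_i^2$, with equality for $a_i=z_i/h_i$. An off-diagonal entry $(i,j)$ is multiplied by $h_i+h_j$ under $\cL$, and under $\gamma M$ by
\[
2z_iz_j\leq\sqrt{h_ih_j}\,(z_i^2/h_i+z_j^2/h_j)\leq\theta(h_i+h_j).
\]
Thus $\gamma M\leq\theta\cL$, with equality in one direction, which means $\gamma=\theta\gmax$.
\end{proof}

\subsubsection*{Proof of Theorem~\ref{thm:worst}: upper bound}

For $a\in\R_+^d$, let $\Psi(a)=\sum_ih_ia_i/(h_i+\lambda)^2+|p|_\varphi|a|_\varphi$. Then
\[
U_n=\lambda^2r^2\max_i\Psi(e_i)+\sigma^2\Psi(h)/n .
\]
Let $\Delta=(T+\lambda)^{-1}-(\cL+\lambda)^{-1}$. From $(1-\theta)\cL\leq T\leq\cL$ we get
\[
0\leq\Delta\leq\varphi(\cL),\qquad\text{where }\varphi(s)=\frac1{(1-\theta)s+\lambda}-\frac1{s+\lambda}.
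\]
We have $\varphi(h_i)=\varphi_i$, and $\varphi(s)/s$ is nonincreasing. The operator $\varphi(\cL)$ therefore multiplies the entry $(i,j)$ by $\varphi(h_i+h_j)\leq\varphi_i+\varphi_j$.

By \eqref{eq:W} we have $S\preceq2(T+\lambda)^{-1}P$, and $(\cL+\lambda)^{-1}P\preceq G$. For $A\succeq0$, the Cauchy--Schwarz inequality for the form $\Delta$ then gives
\[
\ip{A,S}\leq2\ip{A,G}+2\ip{A,\Delta P}\leq2\ip{A,G}+2\sqrt2\,|p|_\varphi\ip{A,\varphi(\cL)A}^{1/2}.
\]
For $A=H$, the last inner product is at most $2|h|_\varphi^2$, so $v_n\leq4\sigma^2\Psi(h)/n$. For $A=\eta_0\eta_0^T$, it is at most $2r^4\max_i\varphi_i$, so $b_n\leq6\lambda^2r^2\max_i\Psi(e_i)$. Theorem~\ref{thm:main}(a) gives $\err\leq204\,U_n$.

\subsubsection*{Proof of Theorem~\ref{thm:worst}: lower bound}

Fix a nonzero $a\in\R_+^d$. We first choose a distribution for which the Cauchy--Schwarz step above is tight up to a constant. Let $\ell_i=(2-\theta)h_i$ and
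\[
y_i=c\,\varphi_i\Big(\frac{p_i}{|p|_\varphi}+\frac{a_i}{|a|_\varphi}\Big),\qquad z_i=(\ell_i+\lambda)y_i,
\]
where $c>0$ is such that $\sum_iz_i^2/h_i=\theta$. Apply Lemma~\ref{lem:law} with $\tau=\theta/2$. On diagonal matrices, $T=\Diag(\ell)-zz^T$. Moreover,
\[
1-z^Ty=\sum_iz_i^2\Big(\frac1{\theta h_i}-\frac1{\ell_i+\lambda}\Big)=\sum_iy_i^2\,\frac{(\ell_i+\lambda)(2(1-\theta)h_i+\lambda)}{\theta h_i},
\]
which is positive and at most $4\sum_iy_i^2/\varphi_i\leq16c^2$. We also have $p^Ty\geq c|p|_\varphi$ and $a^Ty\geq c|a|_\varphi$. Let $c_t=p^T\Phi^ta\geq0$. By Lemma~\ref{lem:res} and the Sherman--Morrison formula,
\begin{equation}\label{eq:SM}
\gamma\sum_{t\geq0}q^{t+1}c_t=p^T(T+\lambda)^{-1}a=\sum_i\frac{p_ia_i}{\ell_i+\lambda}+\frac{(p^Ty)(a^Ty)}{1-z^Ty}\geq\frac{\Psi(a)}{16}.
\end{equation}

We next show that the times $t\leq n/2$ carry a fixed part of this series. Theorem~\ref{thm:main}(b) is not enough here, since $\omega_n$ may be large. On diagonal matrices, $\Phi=B+\gamma zz^T$, where $B=I-\gamma\Diag(\ell)$ has entries in $[0,1]$. In particular $0\leq\Phi\leq I$ on this subspace. Expand $\Phi^t$ and group the products according to the first and last occurrences of $\gamma zz^T$:
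\[
c_t=p^TB^ta+\gamma\sum_{i+j+k=t-1}(p^TB^iz)\,\rho_j\,(z^TB^ka),
\]
where $\rho_0=1$ and $\rho_j=\gamma z^T\Phi^{j-1}z$ for $j\geq1$. Note that $\rho_1=\gamma\|z\|^2\leq\gamma h_1\theta\leq1$. The four sequences $p^TB^ta$, $p^TB^iz$, $\rho_j$ and $z^TB^ka$ are therefore nonnegative and nonincreasing.

Let $J=\lfloor(n+4)/6\rfloor$. For $n\geq4$ we have $J\geq n/7$ and $3J-2\leq n/2$, and $q^J\leq1/(1+J/n)\leq7/8$. Cutting into blocks of length $J$ shows that any nonnegative nonincreasing sequence satisfies $\sum_{i\geq0}q^ix_i\leq8\sum_{i<J}x_i$. Applying this to the four sequences and using \eqref{eq:SM},
\[
\gamma\sum_{t\leq n/2}c_t\geq8^{-3}\,\gamma\sum_{t\geq0}q^{t+1}c_t\geq2^{-13}\Psi(a).
\]

We conclude with \eqref{eq:bv} and \eqref{eq:ZP}. For $a=e_i$, take $\eta_0=re_i$ and no noise. Then
\[
\err\geq\frac{\lambda^2r^2\gamma}{2}\sum_{t\leq n/2}c_t\geq2^{-14}\lambda^2r^2\Psi(e_i).
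\]
For $a=h$, take $\eta_0=0$ and independent noise $\pm\sigma$. Then
\[
\err\geq\frac{\sigma^2\gamma}{n^3}\sum_{t\leq n/2}\frac{(n-t-1)(n-t)}2\,c_t\geq\frac{\sigma^2\gamma}{16n}\sum_{t\leq n/2}c_t\geq2^{-17}\,\frac{\sigma^2\Psi(h)}n .
\]
One of these $d+1$ problems has $\err\geq2^{-18}U_n$. \qed

\subsubsection*{Proof of Corollary~\ref{cor:rate}}

We have $h_i/(h_i+\lambda)^2\leq1/(4\lambda)$ and $\gamma\Tr H\leq2\theta$, so $d_n\leq\min(d,n/2)$. Next, $\varphi_i\leq\theta/\lambda$ and $\varphi_ih_i^2\leq\theta h_i/(1-\theta)$. Hence $|p|_\varphi^2\leq\theta d_n/\lambda$ and $|h|_\varphi^2\leq2\theta^2/(\gamma(1-\theta))$. Inserting these in $U_n$ gives the upper bounds.

For the lower bound, let $\theta=1/2$, $h_1=1/(8\gamma)$ and $h_2=\dots=h_d=\lambda/8$. Then $\gamma\Tr H\leq1/4$. For $i\geq2$ we have $p_i=1/9$ and $\varphi_i=8/(153\lambda)$, so $|p|_\varphi^2\asymp d/\lambda$. Since $h_1\geq\lambda/2$, we also have $|h|_\varphi^2\geq h_1/15=1/(120\gamma)$. Thus $U_n$ is at least a universal constant times $r^2\lambda\sqrt d+\sigma^2\sqrt{d/n}$, and Theorem~\ref{thm:worst} applies. \qed

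\subsubsection*{Proof of Theorem~\ref{thm:exact}}

By Theorem~\ref{thm:main}(c), the limit is $\sigma^2\ip{H,T^{-1}(2I-\gamma H)}$. As $T^{-1}$ is monotone, it lies between $(2-\gamma h_1)\sigma^2\ip{H,T^{-1}I}$ and $2\sigma^2\ip{H,T^{-1}I}$. Let
\[
\chi=\sqrt{\Tr H\,\Tr H^{-1}},\qquad s=(\Tr H^{-1}/\Tr H)^{1/4},\qquad A=sH+s^{-1}I .
\]
Then $\ip{H,\cL^{-1}I}=d/2$ and $\ip{A,\cL^{-1}A}=d+\chi$. The operator $\Delta=T^{-1}-\cL^{-1}$ satisfies $0\leq\Delta\leq\frac\theta{1-\theta}\cL^{-1}$. By polarization, as in Buzano's inequality,
\[
4\ip{H,\Delta I}\leq\ip{A,\Delta A}\leq\frac\theta{1-\theta}(d+\chi).
\]
Since $2\ip{H,T^{-1}I}=d+2\ip{H,\Delta I}$, the upper bound follows.

Conversely, apply Lemma~\ref{lem:law} with $\tau\in(0,\theta)$, $\gamma=\tau/\Tr H$ and
\[
z_i=\sqrt{\frac{\theta-\tau}{d+\chi}}\,(sh_i+s^{-1}).
\]
Then $\sum_iz_i^2/h_i=2(\theta-\tau)$ and $(\sum_iz_i)(\sum_iz_i/h_i)=(\theta-\tau)(d+\chi)$. On diagonal matrices, $T=2(1-\tau)\Diag(h)-zz^T$, and the Sherman--Morrison formula gives
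\[
2\ip{H,T^{-1}I}=\frac d{1-\tau}+\frac{(\theta-\tau)(d+\chi)}{2(1-\tau)(1-\theta)}.
\]
As $\gamma h_1\leq\tau$, letting $\tau\to0$ proves the result. \qed

\subsubsection*{The factor $\omega_n$ in Theorem~\ref{thm:main}(b)}

Fix $n\geq2$. We let $\mu\to0$, and the constants in this paragraph may depend on $n$. Apply Lemma~\ref{lem:law} with $\gamma=1$, $h=(1/8,\mu)$, $\tau=1/4$, $\theta=1/2$ and $z_i=\sqrt{h_i}/2$. Take $\eta_0=e_2$. Let $\eps=X^{(2)}$ on $\Omega$ and $\eps=-cX^{(2)}$ elsewhere, with $c=(h_2-h_2')/h_2'\leq1$, so that $\E[\eps X]=0$.

The vector $(\eps-X^{(2)})X$ vanishes on $\Omega$, and its second moment is at most $2\mu$. Also $\|u_{k-1}-e_2\|\leq n\mu$ for $k\leq n$, and $\E\|X\|^4=O(1)$. Hence $\E\|\xi_k\|^2=O(\mu)$. Since $T\geq0$, the matrix $S$ stays bounded. As $g\leq\mu$, \eqref{eq:total} and \eqref{eq:Zup} give $\err=O(\mu)$.

On the other hand, $nv_n\geq G_{11}\Sigma_{11}=G_{11}z_1z_2$, which is of order $\sqrt\mu$. The ratio $(b_n+v_n)/\err$ is thus at least of order $\mu^{-1/2}$. Lemma~\ref{lem:law} gives $R^2=O(\mu^{-1/2})$, so $\omega_n=O(\mu^{-1/2})$. By Theorem~\ref{thm:main}(b), the ratio and $\omega_n$ are both exactly of order $\mu^{-1/2}$.

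\subsection*{Proof of the propositions}

\subsubsection*{Proof of Proposition~\ref{prop:convex}}

The relation $\err\asymp Q(\nu)$ follows from Theorem~\ref{thm:main} and Lemma~\ref{lem:omega}(i). The set $\mathcal D$ is convex because $t\mapsto1/t$ is convex. Let $K=(\cL+\lambda)^{-1}$. On $\mathcal D$ we have $\gamma M_\nu\leq\cL$, so $S=\sum_{k\geq0}(\gamma KM_\nu)^kKW$.

The term $k=0$ does not depend on $\nu$. Take independent samples from the original distribution, and write $A_j=X_jX_j^T$ and $\nu_j=\nu(X_j,Y_j)$. For $k\geq1$, the $k$-th term of $u^TSu$ is
\[
\gamma^k\,\E\bigg[\frac{\ip{uu^T,KA_1}\ip{A_1,KA_2}\cdots\ip{A_k,KW}}{\nu_1\cdots\nu_k}\bigg].
\]
The numerator does not depend on $\nu$, and it is nonnegative because $K$ is monotone. The function $1/(t_1\cdots t_k)=\exp(-\sum_j\log t_j)$ is convex. Taking $u=\eta_0$ shows that $b_n$ is convex in $\nu$. For $v_n$, take $u=\eps_0X_0/\sqrt{\nu_0}$ for one more independent sample and average; this adds one factor to the denominator. \qed

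\subsubsection*{Proof of Proposition~\ref{prop:explicit}}

We have $\E\nu=1$ because $\Tr(HG)=d_n$. The three terms of $\nu$ give, respectively,
\[
\Sigma_\nu\preceq3\sigma^2H,\qquad\gamma M_\nu I\preceq H,\qquad M_\nu G\preceq3d_nH .
\]
In particular, the resampled problem has fourth moments and $\gamma\leq\gmax$. Let $T$ and $S$ refer to this problem, and let $A=(T+\lambda)^{-1}H$. We bound $A$ crudely and then refine the bound, a device also used by \citet{zou}. Since $(T+\lambda)I\succeq H$, we have $A\preceq I$. Hence $(\cL+\lambda)A=H+\gamma M_\nu A\preceq2H$, and $A\preceq2P$.

By \eqref{eq:Sseries}, $S\preceq G+3\gamma d_nA\preceq G+6\gamma d_nP$, which bounds $b_n$. Finally,
$nv_n\leq3\sigma^2\ip{S,H}=3\sigma^2\ip{W,A}\leq12\sigma^2d_n$.
The result follows from Theorem~\ref{thm:main}(a). \qed

\end{document}
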